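# Exact Error of the Oracle HMM Filter and the Alpha-Beta HMM with Many Nearly Orthogonal States

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\alpha\beta$-HMM replaces an $M\times M$ transition matrix by two parameters, a saving that matters most when $M$ is large. We determine what it costs as $M\to\infty$, for nearly orthogonal observation laws and exit probabilities of order $1/\log M$. In this regime the error need not tend to zero or one. For every stationary chain with such exit probabilities, we find the error of the optimal filter up to $o(1)$. It is given by a max-plus recursion along the hidden path that involves no observations. With correct likelihoods, the excess error of the $\alpha\beta$-HMM is then bounded by a Kullback–Leibler measure of the anisotropy of the jumps. When each state has its own independent sensor cell and no destination has non-vanishing probability, we also find the exact error of the best-tuned $\alpha\beta$-HMM under a misspecified likelihood. It is governed by the generalized mutual information. In that model the $\alpha\beta$-HMM can match the oracle if and only if the anisotropy vanishes and some power of its likelihood is correct. Its adaptation time has four phases in $\beta$, and in the last one learning fails.

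## I. Introduction

The hidden Markov model (HMM) filter is the optimal rule for tracking a finite Markov chain in noise. It needs the whole transition matrix, which is hard to obtain when the number $M$ of states is large. Sui, Pu, Shao, Leng and Vlaski [1] therefore proposed the $\alpha\beta$-HMM. It gives every transition the same probability $\alpha$ and raises the likelihood to a power $\beta$. In online learning the same recursion is called fixed share [2].

The analysis in [1] bounds the one-step prediction error and studies a noise-free reference system, and experiments show the filter staying close to the oracle that knows the matrix. Two questions remain. How much accuracy is lost when $M$ is large? Which $\beta$ is right when the likelihood is wrong? The main obstacle is the benchmark, since the error of the oracle depends on the stationary law of a random point in an $(M-1)$-dimensional simplex.

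Three lines of work are closest to ours. The first computes filtering errors for fixed $M$. Khasminskii and Zeitouni [3] found the leading term as the transition rates vanish, and attained it with filters that do not know the rates. Chigansky [4] treated strong noise. Simplified and decentralized filters under rare transitions are studied in [5], [6]. In these limits the error tends to zero or to that of blind guessing.

The second line concerns a path hidden in a large noisy array. Phase transitions are known for trees and lattices [7], [8], [9], and the effect of a simplified prior is examined in [10]. These analyses use the geometry of the particular graph. Our formula allows arbitrary destination probabilities.

The third line supplies our tools. We split a likelihood ratio according to its overlap with the truth and bound it from below by a change of measure, as is done for planted subgraphs [11], [12]. Splitting paths at their last meeting with the true path comes from convolutional coding [13]. Counting spuriously high scores is the method of the random energy model [14]. The generalized mutual information comes from mismatched decoding [15], [16].

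Our contributions, all for $M\to\infty$ and exit probabilities of order $1/\log M$, are as follows.

- For nearly orthogonal observations, we find the error of the oracle for arbitrary destination probabilities (Theorem 1). To our knowledge, no such formula was available in a regime where the limiting error is nontrivial.
- Under the same assumptions, we show that the value of knowing the transition matrix lies within constant factors of one Kullback–Leibler (KL) divergence (Theorem 2). Unequal exit probabilities cost nothing.
- For independent sensor cells, spread-out jumps and a possibly wrong likelihood, we find an optimal tuning of the $\alpha\beta$-HMM and its exact error (Theorem 3). We also find the exact adaptation time after a single change, for every $\beta$ (Theorem 4).

## II. Problem Setup

### A. Notation

States are labeled $0,\dots,M-1$, and

$$n\triangleq\log M .$$

All limits are taken as $M\to\infty$, along an arbitrary sequence of models that satisfy the assumptions with fixed constants. We write $o_P$ and $O_P$ for orders in probability, "w.h.p." for "with probability tending to one", and $x^+=\max(x,0)$.

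A *sojourn* is a maximal time interval on which the state is constant. Sojourns are numbered backward, and the current one has number $0$. Sojourn $j$ has state $s_j$, first instant $t_j$ and length $\ell_j$. Thus $\ell_0$ is the age of the current state.

### B. Problem Formulation and Assumptions

Given the hidden states $\theta_i$, the observations $\xi_i$ are independent with densities $f(\cdot|\theta_i)$.

**Assumption 1 (Nearly Orthogonal Observations).** There is a probability density $f_\varnothing$ such that $f(\cdot|m)=r_mf_\varnothing$ for each $m$, and

$$\mathbb E[r_m(\xi)\mid\theta=k]\le e^{\delta_M}\quad(k\ne m),\qquad 0\le\delta_M\to0. \tag{1}$$

Given $\theta=m$, the variable $\log r_m(\xi)$ has mean $I_m\in[I_-,I_+]\subset(0,\infty)$ and uniformly bounded variance.

For Gaussian observations $\mathcal N(x_m,\mathrm{Id})$, take $f_\varnothing=\mathcal N(0,\mathrm{Id})$. Then $I_m=\|x_m\|^2/2$, and (1) reads $\langle x_m,x_k\rangle\le\delta_M$. This covers orthogonal signals, and randomly oriented means in dimension much larger than $\log M$. It does not cover scalar means on a grid, which the synthetic experiments of [1] use.

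**Assumption 2 (Critical Volatility).** The sequence $(\theta_i)_{i\in\mathbb Z}$ is a stationary Markov chain with matrix $P=[p_{mk}]$ and marginal $\pi$. Its exit probabilities $h_m=1-p_{mm}$ satisfy $0<\nu_-\le nh_m\le\nu_+<\infty$.

Identifying one state out of $M$ takes order $n$ observations, so this is the scale on which learning and change compete. Nothing is assumed about where the chain jumps.

### C. The Two Filters

The oracle and the $\alpha\beta$-HMM with likelihood model $L$ are

$$\mu_i^\star(m)\propto f(\xi_i|m)\sum_k\mu^\star_{i-1}(k)p_{km},\qquad \mu_i(m)\propto\big((1-\alpha M)\mu_{i-1}(m)+\alpha\big)L^\beta(\xi_i|m).$$

The oracle starts from $\pi$, and the $\alpha\beta$-HMM from any belief. Both start at a time $-i_M$ with $i_M/n\to\infty$ and are evaluated at time $0$. Since $i_M$ may be arbitrarily large, this includes the steady state.

As in [1], a filter errs if some wrong state has at least the belief of the true state. The two error probabilities are $p^\star$ and $p^e$.

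We call $\alpha$ *admissible* if $\alpha M\to0$ and $\log(\alpha M)=o(n)$. The choice recommended in [1], the average exit probability divided by $M-1$, is admissible. So is $\alpha=1/(M\log M)$, which needs no knowledge of $P$.

## III. Exact Error of the Oracle Filter

We begin with a formula for the posterior that does not need the Markov property.

**Lemma 1.** Let Assumption 1 hold. Let $\theta_1,\dots,\theta_N$, with $N=O(n)$, have any law under which the number of sojourns is $O_P(1)$. For a set $S$ of sojourns, let $q(S)$ be the probability that an independent copy of the sequence is in state $s_j$ at time $t_j$ for all $j\in S$, with these states and times held fixed. Put

$$\phi(S)=\sum_{j\in S}I_{s_j}\ell_j+\log q(S).$$

Then the posterior probability of the true final state has logarithm

$$\max_{S\ni0}\phi(S)-\max_S\phi(S)+o_P(n). \tag{2}$$

The same holds when the posterior and $q$ are both conditioned on side information that is independent of $\xi_1,\dots,\xi_N$ given the states.

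*Proof:* See Supplementary Material I. ∎

The score $\phi(S)$ is the evidence collected during the sojourns in $S$, minus the cost of describing their states. The next lemma shows that once the evidence exceeds the cost, the belief tends to one. We state it so that it applies to both filters.

**Lemma 2.** Consider an HMM recursion whose exit probabilities are at most $\tilde h\to0$ and whose likelihoods are proportional to weights $\rho_m(\xi)$. Let the state be $\theta$ at times $1,\dots,\ell$, with $\ell=O(n)$. Suppose that under $\theta$:

1. $\mathbb E\rho_m\le e^{\delta_M}$ for $m\ne\theta$;
2. $\log\rho_\theta$ has a positive mean $\iota$ bounded away from zero, and either has bounded variance or has a law that does not depend on $M$.

Let $\tilde\mu_1$ be the predicted belief at time 1, and fix $\varepsilon>0$. On the event $\iota\ell+\log\tilde\mu_1(\theta)\ge\varepsilon n$, the belief on $\theta$ at time $\ell$ is $1-o_P(1)$.

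*Proof:* See Supplementary Material II. ∎

For a Markov chain, the maximization in (2) is a longest-path problem that restarts at every long sojourn.

**Definition 1 (Information Debt).** Let $J$ be the smallest $j\ge1$ with $\ell_j\ge2n/I_-$. Set $V_J=0$ and, for $j=J-1,\dots,0$,

$$U_j=\max_{j<k\le J}\big\{V_k+\log P^{\,t_j-t_k}(s_k,s_j)\big\},\qquad V_j=U_j+I_{s_j}\ell_j. \tag{3}$$

The debt of the current sojourn is

$$w=\max_{1\le k\le J}V_k-U_0\ \ge0. \tag{4}$$

The debt depends only on the hidden path up to the latest jump.

**Theorem 1.** Under Assumptions 1 and 2,

$$-\log\mu_0^\star(\theta_0)=(w-I_{s_0}\ell_0)^++o_P(n). \tag{5}$$

Moreover, $\mu_0^\star(\theta_0)-\mathbf 1\{I_{s_0}\ell_0>w\}\to0$ in probability. Up to an event of vanishing probability, the oracle errs exactly when $I_{s_0}\ell_0\le w$. In particular,

$$p^\star=\mathbb P[I_{s_0}\ell_0\le w]+o(1). \tag{6}$$

*Proof:* See Supplementary Material III. ∎

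After each jump, the oracle is therefore wrong for about $w/I_{s_0}$ steps and nearly certain afterward. The observation laws enter only through the numbers $I_m$. The matrix enters through its multi-step transition probabilities along the path. Section VI evaluates (6) in closed form for two families.

## IV. Error Induced by the Equal-Exit Surrogate

A filter that knows nothing about destinations should have a debt of $n$ after every jump. Its error would then be, up to $o(1)$,

$$p^0\triangleq1-\sum_m\pi_me^{-nh_m/I_m}.$$

Let $q_m(k)=p_{mk}/h_m$, for $k\ne m$, be the destination law of state $m$. Let $u_m$ be uniform on the states other than $m$. Define the anisotropy

$$\Delta\triangleq\sum_m\pi_mh_m\,D_{\rm KL}(q_m\|u_m)\in[0,\nu_+].$$

**Theorem 2.** Under Assumptions 1 and 2,

$$\frac{e^{-3\nu_+/I_-}}{I_+}\,\Delta-o(1)\ \le\ p^0-p^\star\ \le\ \frac{\Delta}{I_-}+o(1). \tag{7}$$

If $L=f$, $\beta=1$ and $\alpha$ is admissible, then $p^e\le p^0+o(1)$. Hence $p^e-p^\star\le\Delta/I_-+o(1)$.

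*Proof:* See Supplementary Material IV. ∎

Two sources of surrogate error are singled out in [1]: unequal exit probabilities and non-uniform destinations. In the present regime the first has no effect, and the second matters only on the exponential scale. For example, let each state jump uniformly into its own set of about $M/\log M$ destinations. The $L_1$ anisotropy used in [1] then tends to its largest possible value. Yet $\Delta\to0$, so the surrogate is asymptotically optimal.

## V. Learning, Adaptation and Parameter Selection

### A. A Misspecified Sensor Model

To study $\beta$ we need the joint law of the scores of the wrong states.

**Assumption 3 (Independent Cells).** An observation is $\xi=(y,z_0,\dots,z_{M-1})$, where the law of $y$ does not depend on the state. Given $y$ and $\theta$, the cells $z_m$ are independent. Cell $\theta$ has density $f_1(\cdot|y)$, and the others have the equivalent density $f_0(\cdot|y)$. Under $f_1$, the ratio $\log(f_1/f_0)$ has mean $I>0$ and finite variance.

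The filter uses $L(\xi|m)\propto e^{g(y,z_m)}$. The score $g$ is integrable under both laws, with $\mathbb E_0[g|y]=0$ and $d\triangleq\mathbb E_1g>0$. The function

$$\Lambda(u)=\mathbb E\Lambda_y(u),\qquad\Lambda_y(u)=\log\mathbb E_0[e^{ug}|y],$$

is finite for $u\ge0$, and

$$R(\beta)\triangleq\beta d-\Lambda(\beta)$$

attains its maximum $R^\star$ at some $\beta^\star\in(0,\infty)$. None of these objects depends on $M$.

Centering $g$ does not change the filter. Without $y$, the model describes a target in one of $M$ resolution cells or frequency bins. With $y$, it also describes random queries, where $z_m$ is the answer that state $m$ would give and $y$ is a noisy copy of the true answer. Assumption 3 implies Assumption 1, with $I_m=I$ and $\delta_M=0$.

The number $R^\star$ is the generalized mutual information. The difference $I-R(\beta)$ is the KL divergence from $f_1$ to $e^{\beta g-\Lambda_y(\beta)}f_0$. So $R^\star\le I$, with equality exactly when some power of $L(\xi|\cdot)$ is proportional to the true likelihood.

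### B. Learning Performance

Put $A(x)=\sum_m\pi_me^{-nh_m/x}$ for $x>0$, and $A(x)=0$ for $x\le0$.

**Theorem 3.** Let Assumptions 2 and 3 hold, and suppose that $\max_{m,k}q_m(k)\to0$.

1. For admissible $\alpha$ and fixed $\beta>0$, $\ \mathbb E\mu_0(\theta_0)=A(R(\beta))+o(1)$.
2. For the same parameters, $p^e\le1-A(R(\beta))+o(1)$, with equality if $\beta\ge\beta^\star$.
3. For all sequences $\alpha\in(0,1/M)$ and $\beta>0$ with $\log(1/\alpha)=O(\beta n)$, we have $p^e\ge1-A(R^\star)-o(1)$.

Thus any admissible $\alpha$ together with $\beta=\beta^\star$ is optimal in the class of part 3. Some tuning in that class has $p^e-p^\star\to0$ if and only if $R^\star=I$ and $\Delta\to0$.

*Proof:* See Supplementary Material V and VI. ∎

The class in part 3 contains every fixed $\beta$ combined with every polynomially small $\alpha<1/M$. At the optimal tuning, the excess error is the sum of two nonnegative terms, up to $o(1)$. The term $A(I)-A(R^\star)$ is due to the likelihood, and $p^0-p^\star$ is due to the transition model.

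The resulting tuning rule is to take any admissible $\alpha$ and solve $\Lambda'(\beta)=d$. Neither step involves $P$.

### C. Adaptation Time

**Theorem 4.** Let Assumption 3 hold, with admissible $\alpha$ and fixed $\beta>0$. Start the $\alpha\beta$-HMM at time $0$ with all its belief on one state, and let the true state be a different fixed state from time $1$ on. Define

$$T(\beta)=\begin{cases}1/(\beta d),&\beta\le R^\star/d,\\ 1/R^\star,&R^\star/d\le\beta\le\beta^\star,\\ 1/R(\beta),&\beta\ge\beta^\star\text{ and }R(\beta)>0,\\ \infty,&R(\beta)\le0.\end{cases}$$

The error probability at time $\lfloor tn\rfloor$ tends to $1$ if $0<t<T(\beta)$, and to $0$ if $t>T(\beta)$.

*Proof:* See Supplementary Material VII. ∎

In the first phase, the true state must overtake the old state. In the second, it must overtake the wrong cell with the highest accidental score. In the third, it competes with paths that jump between wrong cells to follow the noise. In the fourth, those paths grow at least as fast as the true path.

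**Remark 1.** The reference system of [1] replaces each score by its mean, which removes the term $\Lambda(\beta)$. For admissible $\alpha$, its steady belief on the true state tends to one for every fixed $\beta$, by [1, Theorem 2]. It therefore misses the failure at $R(\beta)\le0$.

## VI. Examples

### A. Effect of the Transition Structure

Let Assumption 1 hold with $I_m=I$. Take $P=(1-h)\mathrm{Id}+hQ$ with $h=\nu/n$ and uniform $\pi$. Fix $0<c<1$, and put $B=\lceil M^c\rceil$ and $\lambda=\nu/I$. Let $u$ be uniform on $\{1,\dots,B\}$.

*Banded jumps.* If $Q$ sends $m$ to $m+u \bmod M$, then $w=cn+o_P(n)$ and

$$p^\star\to1-e^{-\lambda c}. \tag{8}$$

*Expanding jumps.* If $Q$ sends $m$ to $Bm+u \bmod M$, unpaid debt carries over. In units of $n$, each jump adds $c$, the total is capped at $1$, and observations drain it at a constant rate. The error is the probability that this queue is nonempty:

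$$p^\star\to1-\Bigg[\sum_{k=0}^{\lfloor1/c\rfloor}\frac{(-\lambda(1-kc))^k}{k!}\,e^{\lambda(1-kc)}\Bigg]^{-1}. \tag{9}$$

Both limits are derived in Supplementary Material VIII. For $\lambda=1$ and $c=1/2$ they equal $0.393$ and $0.472$, although the two matrices $Q$ have the same rows up to permutation. Under Assumption 3 with $R^\star=I$, the best-tuned $\alpha\beta$-HMM has limiting error $1-e^{-1}=0.632$ on both chains.

### B. Effect of the Step Size

Let the occupied cell have mean $a$ and the others mean zero, in Gaussian noise of variance $\sigma_{\rm obs}^2$. Suppose the filter assumes variance $\sigma_{\rm like}^2$. Then

$$\beta^\star=\sigma_{\rm like}^2/\sigma_{\rm obs}^2,\qquad R^\star=I=a^2/(2\sigma_{\rm obs}^2).$$

With $x=\beta/\beta^\star$, Theorem 4 gives:

| Range of $x$ | $(0,1/2]$ | $[1/2,1]$ | $[1,2)$ | $[2,\infty)$ |
|---|---|---|---|---|
| $I\,T(\beta)$ | $1/(2x)$ | $1$ | $1/(x(2-x))$ | $\infty$ |

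If the true noise variance is twice the assumed one, the filter with $\beta=1$ has error tending to one in the setting of Theorem 3.

## VII. Conclusion and Future Work

With many nearly orthogonal states and exit probabilities of order $1/\log M$, optimal filtering reduces to the recursion (3) on the hidden path. This reduction shows that the value of knowing the transition matrix is governed by the KL anisotropy of its jumps. For independent cells and spread-out jumps, the $\alpha\beta$-HMM has a debt of $\log M$ after every jump. At its best tuning it pays this debt at the rate of the generalized mutual information.

The results are asymptotic and give no convergence rate. For $\beta<\beta^\star$ we have determined the mean belief and the adaptation time, but only bounds on the steady-state error. Strongly correlated observation laws and decentralized filters remain to be treated.

## Supplementary Material

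We repeatedly use one fact. Let a discrete variable $X$ have conditional mass function $p$ given a $\sigma$-field $\mathcal G$, and let $p'$ be any $\mathcal G$-measurable mass function. Then $\mathbb E[p'(X)/p(X)]\le1$, so

$$\mathbb P[p'(X)\ge K\,p(X)]\le1/K. \tag{10}$$

### I. Proof of Lemma 1

All probabilities are conditional on the side information, if there is any. We write $\mathbb P[X|\mathcal G]$ for the conditional probability of the realized value of $X$.

*Step 1: the jump times may be revealed.* Let $\mathcal T$ be the set of jump times. For a large constant $K$, it belongs with probability close to one to a fixed family of at most $(N+1)^K$ sets. Apply (10) with $p'$ uniform on that family. This gives $\mathbb P[\mathcal T|\mathcal G]\ge e^{-o_P(n)}$ for any $\mathcal G$.

Let $X$ be the vector of states at some times determined by $\mathcal T$, and hold those times fixed when computing probabilities. Then

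$$\mathbb P[\mathcal T|\mathcal G]\;\mathbb P[X|\mathcal G,\mathcal T]\ \le\ \mathbb P[X|\mathcal G]\ \le\ O_P(1)\,\mathbb P[X|\mathcal G,\mathcal T],$$

where the second inequality is (10). So conditioning on $\mathcal T$ changes the log posterior, and each $\log q(S)$, by $o_P(n)$. There are $O_P(1)$ sets $S$, so this and the estimates below hold for all $S$ at once.

*Step 2: the likelihood ratio.* Condition on $\mathcal T$. Let $p(x)$ be the law of the vector of sojourn states, and let $p_S$ be the probability of the realized states $(s_j)_{j\in S}$. Let $\Pi_j(m)$ be the product of $r_m(\xi_i)$ over sojourn $j$. Define

$$Z=\sum_xp(x)\prod_j\Pi_j(x_j),\qquad \psi(S)=\log p_S+\sum_{j\in S}\log\Pi_j(s_j).$$

Step 1 and Chebyshev's inequality give $\psi(S)=\phi(S)+o_P(n)$.

Let $Z_S$ be the part of $Z$ from vectors $x$ that agree with the truth on $S$. Let $Z_S^=$ be the part from vectors that agree on $S$ and nowhere else. The posterior of the true final state is $Z_{\{0\}}/Z_\emptyset$.

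Given the states, independence over time and (1) yield

$$\mathbb E\big[Z_S^=e^{-\psi(S)}\big]\le e^{N\delta_M}=e^{o(n)}. \tag{11}$$

Now condition only on $(s_j)_{j\in S}$. Then $Z_Se^{-\psi(S)}$ is the density of the observations outside $S$, relative to the product of copies of $f_\varnothing$. The reciprocal of such a density has mean at most one, so

$$\mathbb E\big[e^{\psi(S)}/Z_S\big]\le1. \tag{12}$$

For $S_0=\emptyset$ and for $S_0=\{0\}$,

$$\max_{S\supseteq S_0}Z_S\le Z_{S_0}=\sum_{S\supseteq S_0}Z_S^=.$$

Markov's inequality applied to (11) and (12) gives $\log Z_{S_0}=\max_{S\supseteq S_0}\phi(S)+o_P(n)$. Subtracting the two cases proves (2). ∎

### II. Proof of Lemma 2

Expand the unnormalized belief as a sum over paths. Split the paths that end in a wrong state according to their last visit to $\theta$.

Let $H_0$ be the total weight of the paths that avoid $\theta$ at times $1,\dots,\ell$. For $1\le k<\ell$, let $H_k$ be the weight of the continuations that start from unit mass on $\theta$ at time $k$ and avoid $\theta$ afterward. Then

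$$\mathbb EH_0\le e^{\ell\delta_M},\qquad \mathbb EH_k\le\tilde h\,e^{(\ell-k)\delta_M}.$$

Staying at $\theta$ after time $k$ multiplies a weight by at least $Y_k=\prod_{k<i\le\ell}(1-\tilde h)\rho_\theta(\xi_i)$. The odds against $\theta$ at time $\ell$ are therefore at most

$$\frac{H_0}{\tilde\mu_1(\theta)Y_0}+\sum_{k=1}^{\ell-1}\frac{H_k}{Y_k}.$$

Fix a small $\eta>0$. Uniformly in $k$, we have $Y_k^{-1}\le O_P(1)\,e^{-(\iota-\eta)(\ell-k)}$. This follows from the strong law when the law is fixed, and from the Hájek–Rényi inequality when the variance is bounded.

On the stated event, the first term is at most $O_P(1)e^{-\varepsilon n+(\eta+\delta_M)\ell}$, which tends to zero for small $\eta$. The sum is $O_P(\tilde h)$ by Markov's inequality. ∎

### III. Proof of Theorem 1

*Two preliminary facts.* Given the successive states $s_j$, the lengths $\ell_j$, including $\ell_0$, are independent and geometric with parameters $h_{s_j}$. This follows from the product form of the probability of a stationary path. Hence $J$ and $|t_J|/n$ are $O_P(1)$. The number of jumps in a window of length $O(n)$ is also $O_P(1)$.

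Next, let $X$ be a time-invariant function of the path up to the latest jump, such as $w$. Sum over the possible values of $\ell_0$, and use stationarity to move the latest jump to a fixed time. This gives

$$\mathbb P\big[|I_{s_0}\ell_0-X|\le\varepsilon n\big]\le\frac{\nu_+}n\Big(\frac{2\varepsilon n}{I_-}+1\Big). \tag{13}$$

So near-ties can be ignored.

*Proof of (5).* Take the window of the last $\lceil Cn\rceil$ instants. For large $C$, it contains all of sojourn $J$ with probability close to one. Apply Lemma 1, with the earlier observations as side information. Given those observations, the states in the window still form a Markov chain with matrix $P$.

Step 1 of Supplementary Material I, together with (10) for $p'$ uniform on the $M$ states, gives

$$\log q(S\cup\{J\})\ge\log q(S)-n-o_P(n).$$

Since $I_{s_J}\ell_J\ge2n$, both maxima in (2) are attained w.h.p. at sets that contain $J$.

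For such sets the Markov property splits $\phi(S)$ into two terms. The first depends only on $S\cap\{j\ge J\}$, and its maximum cancels in (2). The second is $\sum_{j\in S,\,j<J}I_{s_j}\ell_j$, plus the sum of $\log P^{t_j-t_k}(s_k,s_j)$ over consecutive members $j<k\le J$ of $S$. By (3), its maximum over sets with smallest member $j$ is $V_j$. So (2) equals

$$V_0-\max_{0\le j\le J}V_j+o_P(n)=-(w-I_{s_0}\ell_0)^++o_P(n).$$

Letting $C\to\infty$ proves (5).

*The decision.* On the event $I_{s_0}\ell_0<w-\varepsilon n$, (5) gives $\mu_0^\star(\theta_0)=o_P(1)$. Since $\mu^\star_0$ is the true posterior, the probability that the oracle is correct while its largest belief is at most $\delta$ is at most $\delta$. So the oracle errs on this event, up to vanishing probability.

On the event $I_{s_0}\ell_0>w+\varepsilon n$, put $k=\lfloor\varepsilon n/I_+\rfloor$. Time $-k$ lies in the current sojourn, and $I_{s_0}(\ell_0-k)>w$. Applying (5) at that time gives $\mu^\star_{-k}(\theta_0)=e^{-o_P(n)}$. Now condition on the hidden path and apply Lemma 2 to the last $k$ steps, with $\rho_m=r_m$. This gives $\mu_0^\star(\theta_0)=1-o_P(1)$.

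Letting $\varepsilon\to0$ and using (13) completes the proof. ∎

### IV. Proof of Theorem 2

Since $\mathbb P[\ell_0>\ell\mid s_0=m]=(1-h_m)^\ell$, we have $p^0=\mathbb P[I_{s_0}\ell_0\le n]+o(1)$. Every predicted belief of the $\alpha\beta$-HMM is at least $\alpha=e^{-n+o(n)}$. So Lemma 2 and (13) give $p^e\le p^0+o(1)$.

Put $\sigma=-\log p_{s_1s_0}$. By (3) and (4), $w$ lies between the smallest and the largest of the numbers $-\log P^{t_0-t_k}(s_k,s_0)$, for $1\le k\le J$. For fixed times $i'<i$, two applications of (10) show that

$$e^{-(1+\varepsilon)n}\le P^{i-i'}(\theta_{i'},\theta_i)\le e^{\varepsilon n}p_{\theta_{i-1}\theta_i}$$

except with probability $2e^{-\varepsilon n}$. A union bound over $O(n^2)$ pairs of times gives

$$\sigma-o_P(n)\le w\le n+o_P(n).$$

When $J=1$, the path that stays in $s_1$ and then jumps to $s_0$ shows that $w\le\sigma+O_P(1)$. Theorem 1 and (13) now yield

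$$\mathbb P[J=1,\ \sigma<I_{s_0}\ell_0\le n]-o(1)\le p^0-p^\star\le\mathbb P[\sigma<I_{s_0}\ell_0\le n]+o(1). \tag{14}$$

For $m\ne k$,

$$\mathbb P[s_1=m,\ s_0=k,\ \ell_0=\ell,\ \ell_1\ge\ell']=\pi_mp_{mk}(1-h_m)^{\ell'-1}(1-h_k)^{\ell-1}.$$

Take $\ell'=1$ for the upper bound in (14), and bound the last two factors by one. Take $\ell'=\lceil2n/I_-\rceil$ for the lower bound. Since $\ell\le n/I_-$, the product of those factors is then at least $e^{-3\nu_+/I_-}-o(1)$. In both cases, the number of relevant $\ell$ is within one of $(n+\log p_{mk})^+/I_k$.

It remains to show that

$$\sum_{m\ne k}\pi_mp_{mk}(n+\log p_{mk})^+=\Delta+o(1).$$

Without the positive part, the sum equals $\Delta+O(n^{-1}\log n)$. Let $x\le h_m$ be the total mass of the off-diagonal entries of row $m$ that are smaller than $1/M$. By the log-sum inequality, their negative contribution has size at most $x\log(1/x)=O(n^{-1}\log n)$. This proves (7). ∎

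### V. Estimates for Independent Cells

Let Assumption 3 hold. We work on a window $1,\dots,N$ with $N=O(n)$, a deterministic state sequence, and any belief $\mu_0$ at the start of the window. A cell is *idle* if it is never occupied in the window. There are $M-O(n)$ idle cells.

The function $\Lambda$ is nonnegative and convex, with $\Lambda(0)=0$, and it is continuously differentiable on $(0,\infty)$. It is strictly convex because $d>0$ prevents $g$ from vanishing almost surely. Under the tilted density $e^{ug-\Lambda_y(u)}f_0$, the score has mean $\Lambda'(u)$. The log-likelihood ratio of that density against $f_0$ has mean

$$D(u)=u\Lambda'(u)-\Lambda(u).$$

The function $D$ is continuous and increasing, and $D(u)\le u\Lambda'(u)$. Also $\Lambda'(\beta^\star)=d$ and $D(\beta^\star)=R^\star$.

Let $G_m(k,i]$ be the sum of the scores of cell $m$ at times $k+1,\dots,i$, and put $\kappa=\alpha/(1-\alpha M)$. Unrolling the recursion gives $\mu_i(m)=Z_i(m)/Z_i$, where $Z_0=1$, $Z_i=\sum_mZ_i(m)$ and

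$$Z_i(m)=\mu_0(m)e^{\beta G_m(0,i]}+\kappa\sum_{k=0}^{i-1}Z_ke^{\beta G_m(k,i]}. \tag{15}$$

For any one given cell, the law of large numbers gives, uniformly in $k$ and $i$,

$$G_m(k,i]=d\cdot\#\{k<j\le i:\theta_j=m\}+o_P(n). \tag{16}$$

**Lemma 3.** Let $\alpha$ be admissible and $\beta$ fixed. Write $\Lambda,\Lambda',D,R$ for the values of these functions at $\beta$.

(a) Let $i-k=tn+o(n)$ with $0<tD<1$, and let $\varepsilon>0$ be small. Then w.h.p. at least $e^{n(1-tD-\varepsilon)}$ idle cells satisfy $G_m(k,i]\ge n(t\Lambda'-\varepsilon)$.

(b) Uniformly in $k\le i\le N$, $\ Z_i\ge Z_k\,e^{(i-k)\Lambda-o_P(n)}$.

(c) If the state is $\theta$ throughout the window, then uniformly in $i$,

$$Z_i(\theta)\le(\mu_0(\theta)+\kappa)\,e^{i(\Lambda+R^+)+o_P(n)},\qquad Z_i\le e^{i\Lambda+o_P(n)}\big[1+(\mu_0(\theta)+\kappa)e^{iR^+}\big].$$

*Proof:* Note that $\kappa=e^{-n+o(n)}$ and $\kappa M\to0$.

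(a) Under the tilt $\beta$, the event $|G_m(k,i]-nt\Lambda'|\le\varepsilon'n$ has conditional probability $1-o_P(1)$ given the $y$'s. Undoing the tilt, its conditional probability for an idle cell is at least $e^{-n(tD+\beta\varepsilon')-o_P(n)}$. Idle cells are conditionally independent. Take $\varepsilon'$ small and apply Chebyshev's inequality to their count.

(b) By (15), $Z_i\ge\kappa Z_k\sum_me^{\beta G_m(k,i]}$. Together with (a), this proves the claim for each interval of a fixed grid of mesh $\eta n$, where $\eta D<1$.

For an arbitrary interval, apply Jensen's inequality to the sum over idle cells. At each time, the average score of those cells tends to zero in $L_1$. The absolute values of these averages therefore sum to $o_P(n)$ over the window. This gives $Z_i\ge Z_ke^{-o_P(n)}$ uniformly.

Cover $(k,i]$ by grid intervals and at most two remainders. The loss in the exponent is at most $2\eta n\Lambda+o_P(n)$. Let $\eta\to0$.

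(c) Start from unit mass at time $k$, and consider the total weight of the paths that avoid $\theta$ during $(k,i]$. Given the $y$'s, its mean is at most $\prod_{k<j\le i}(1+\kappa M)e^{\Lambda_{y_j}(\beta)}$. By Markov's inequality and a union bound over $O(n^2)$ pairs, this weight is uniformly at most $e^{(i-k)\Lambda+o_P(n)}$.

Put $X=\max_{1\le i\le N}Z_i(\theta)e^{-i(\Lambda+R^+)}$. Splitting paths at their last visit to $\theta$ gives

$$Z_i\le e^{o_P(n)}\Big[e^{i\Lambda}+\sum_{k=1}^iZ_k(\theta)e^{(i-k)\Lambda}\Big]\le e^{i\Lambda+o_P(n)}\big(1+Xe^{iR^+}\big).$$

Substitute this into (15), and use (16) and $\beta d\le\Lambda+R^+$. We get

$$X\le e^{o_P(n)}\big[\mu_0(\theta)+\kappa(1+X)\big].$$

The coefficient of $X$ on the right tends to zero in probability. Hence $X\le(\mu_0(\theta)+\kappa)e^{o_P(n)}$, which gives both bounds. ∎

**Lemma 4.** Fix $0<t<1/R^\star$ and $b\ge0$. There is a constant $C\ge0$, equal to zero when $b=0$, with the following property. Let $\ell=tn+o(n)$ and $N=\ell+\lceil Cn\rceil$, and let cell $\theta$ be occupied at exactly the last $\ell$ instants of the window. Then w.h.p. some idle cell $m$ satisfies

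$$G_m(k,N]\ge G_\theta(k,N]\ \text{ for all }0\le k<N,\qquad G_m(0,N]\ge G_\theta(0,N]+bn. \tag{17}$$

*Proof:* Choose $u_1>\beta^\star$ and $u_2>0$ such that $tD(u_1)+u_2b=1-2\eta$ with $\eta>0$. Put $C=b/\Lambda'(u_2)$, so that $CD(u_2)\le u_2b$.

Index time backward by $j=1,\dots,N$, and let $x_j$ be the scores of cell $\theta$. Given the $y$'s, draw independent auxiliary scores $x_j'$, with tilt $u_1$ for $j\le\ell$ and tilt $u_2$ for $j>\ell$.

The walk $W_j=\sum_{l\le j}(x'_l-x_l)$ has drift $\Lambda'(u_1)-d>0$ in the first phase and $\Lambda'(u_2)>0$ in the second. By the law of large numbers, its minimum over $0\le j\le N$ is attained at a time that is $O_P(1)$, and w.h.p. $W_N\ge bn$. The log-likelihood ratio of the auxiliary sample against $f_0$ is at most $(1-2\eta)n+o_P(n)$.

Let $E_K$ be the event that:

- $W_j\ge W_K$ for all $j\ge K$;
- $W_N-W_K\ge bn$;
- the log-likelihood ratio of $(x'_j)_{j>K}$ is at most $(1-\eta)n$.

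For any $\delta>0$ there is $K_0$ such that $\bigcup_{K\le K_0}E_K$ has probability at least $1-\delta$ for large $M$. So with probability at least $1-2\delta$ over $(y,x)$, some $E_K$ with $K\le K_0$ has conditional probability at least $1/(2K_0+2)$.

This event involves only the auxiliary scores with $j>K$. Undoing the tilt, an idle cell meets its first two conditions with conditional probability at least $e^{-(1-\eta)n}/(2K_0+2)$.

Independently, the idle cell scores at least $x_j$ at every $j\le K$ with conditional probability at least $\prod_{j\le K_0}\mathbb P_0[g\ge x_j\mid y_j,x_j]$. This product is almost surely positive because $f_1$ and $f_0$ are equivalent, and its law does not depend on $M$.

The two events together imply (17). So each of the $M-O(n)$ conditionally independent idle cells satisfies (17) with probability at least $M^{-1+\eta}e^{-O_P(1)}$, and w.h.p. one of them does. Let $\delta\to0$. ∎

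### VI. Proof of Theorem 3

In a window of length $O(n)$, the number of jumps has bounded second moment. The probability that some jump enters a state already visited in the window is therefore $O(\max q_m(k))=o(1)$.

Condition on the hidden path and write $\theta$ for the current state. We may assume that, for every fixed $C$ and large $M$, this state was not occupied during the $Cn$ steps before its present sojourn. By tightness, (13) and a subsequence argument, it suffices to treat paths with $\ell_0/n\to t\in(0,\infty)$, where $t$ is none of the thresholds below. We relabel the present time as $N$.

*Part 1.* Suppose $tR(\beta)>1$. Apply Lemma 2 with $\rho_m=e^{\beta g(y,z_m)-\Lambda_y(\beta)}$ and $\tilde\mu_1(\theta)\ge\alpha$. It gives $\mu_N(\theta)\to1$ in probability.

In the other direction, (15), (16) and Lemma 3(b) give

$$\mu_N(\theta)\le e^{o_P(n)}\big[e^{\beta d\ell_0-N\Lambda(\beta)}+e^{-n+\ell_0R(\beta)^+}\big].$$

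Since $\Lambda(\beta)>0$, the first term is negligible when $N$ is a large multiple of $n$. Thus

$$\mu_N(\theta)\le\exp\{-n(1-tR(\beta)^+)+o_P(n)\}. \tag{18}$$

This tends to zero when $tR(\beta)<1$. Averaging over the age proves part 1 and the inequality in part 2.

*Part 3.* Choose $b$ with $1/\alpha\le e^{\beta bn}$, and let $t<1/R^\star$. Take the window and the cell $m$ from Lemma 4.

Compare $Z_N(m)$ and $Z_N(\theta)$ in (15). By (17), each term with $k\ge1$ is at least as large for $m$ as for $\theta$. The remaining terms have combined coefficients $\mu_0(m)+\kappa$ and $\mu_0(\theta)+\kappa$, and

$$\frac{\mu_0(\theta)+\kappa}{\mu_0(m)+\kappa}\le\frac{1+\kappa}\kappa\le\frac1\alpha\le e^{\beta bn}.$$

The second inequality in (17) compensates for this ratio. So $Z_N(m)\ge Z_N(\theta)$, and the filter errs. Averaging over the age proves part 3.

*Equality in part 2.* Let $\beta\ge\beta^\star$, and use the abbreviations of Lemma 3. By part 3, it remains to consider $t\ge1/R^\star$ with $tR^+<1$.

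Choose $t'$ with $tR^+<t'D<1$. Since $D\ge R^\star$, we have $t'<t$. Put $k=N-\lfloor t'n\rfloor$. Apply (18) at time $k$, and then Lemma 3(c) on $(k,N]$. This gives

$$Z_N(\theta)/Z_k\le\exp\{n(-1+tR^++t'\Lambda)+o_P(n)\}.$$

By Lemma 3(a) and (15), w.h.p. some idle cell $m$ has

$$Z_N(m)/Z_k\ge\exp\{n(-1+t'D+t'\Lambda-\beta\varepsilon)-o(n)\}.$$

For small $\varepsilon$ the second quantity is larger, so the filter errs.

*The criterion.* In this model $p^0=1-A(I)$. The smallest excess error is therefore

$$[A(I)-A(R^\star)]+[p^0-p^\star]+o(1).$$

By Assumption 2, the first bracket tends to zero exactly when $R^\star=I$. By (7), the second is at least $-o(1)$ and tends to zero exactly when $\Delta\to0$. ∎

### VII. Proof of Theorem 4

Let $\theta'$ be the initially believed state, let $\theta$ be the true state, and put $N=\lfloor tn\rfloor$. Here $\mu_0(\theta)=0$.

If $t<1/R^\star$, Lemma 4 with $b=0$ and (15) show that the filter errs w.h.p. If $tR(\beta)>1$, Lemma 2 shows that it is correct w.h.p.

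Let $\beta\ge\beta^\star$. The bound (18) holds because the initial term in (15) vanishes for $\theta$. The argument for equality in part 2 of Theorem 3 then applies unchanged. This settles the last two phases.

Now let $\beta<\beta^\star$, so that $R(\beta)>0$. Lemma 3(c) and the term $k=0$ of (15) give

$$\log Z_N(\theta)=n(\beta dt-1)+o_P(n). \tag{19}$$

The initial term of $Z_N(\theta')$ is $e^{o_P(n)}$ by (16). So the filter errs w.h.p. if $t<1/(\beta d)$.

It remains to consider $\max\{1/(\beta d),1/R^\star\}<t\le1/R(\beta)$. The initial term of $Z_N(\theta')$ is now negligible compared with (19). Lemma 3(c) gives $Z_k\le e^{k\Lambda(\beta)+o_P(n)}$ for all $k\le N$. Markov's inequality for $\sum_{m\ne\theta}e^{\beta^\star G_m(k,N]}$, given the $y$'s, yields uniformly in $k$

$$\max_{m\ne\theta}G_m(k,N]\le\frac{n+(N-k)\Lambda(\beta^\star)}{\beta^\star}+o_P(n).$$

By convexity, $\Lambda(\beta)/\beta\le\Lambda(\beta^\star)/\beta^\star$. For every wrong state, the sum in (15) therefore has logarithm at most

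$$n\Big(\frac\beta{\beta^\star}\big(1+t\Lambda(\beta^\star)\big)-1\Big)+o_P(n).$$

Because $tR^\star>1$, this is smaller than (19) by a positive multiple of $n$. The filter is correct w.h.p. ∎

### VIII. Derivation of (8) and (9)

Generate the chain by applying $Q$ at each instant with probability $h$. In a window of length $O(n)$, w.h.p. every application changes the state.

Consider a realized transition over $i$ steps that uses $k\ge1$ applications. We have $P^i\ge h^k(1-h)^{i-k}Q^k$ entrywise. Conditioning on the application times and using (10) gives the reverse comparison. So $\log P^i=\log Q^k+o_P(n)$ at the realized pair of states.

For banded jumps, a row of $Q^k$ has entries at most $1/B$ and at most $kB$ nonzero entries. Hence $-\log Q^k=cn+O_P(1)$ at the realized pair. This gives $w=cn+o_P(n)$, and (8) follows from (6).

For expanding jumps, a row of $Q^k$ is the uniform law on $B^k$ consecutive integers, reduced modulo $M$. Hence $-\log Q^k=n\min(kc,1)+O_P(1)$. Ignoring $o_P(n)$ terms, and using $V_k\ge U_k$, recursion (3) becomes

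$$U_j=\max\Big\{V_{j+1}-cn,\ \max_{k>j}V_k-n\Big\}.$$

The debts $w_j=\max_{k>j}V_k-U_j$ therefore satisfy

$$w_{J-1}=cn,\qquad w_j=\min\big\{n,\ (w_{j+1}-I\ell_{j+1})^++cn\big\}.$$

The variables $I\ell_j/n$ converge to independent exponentials of rate $\lambda$. In units of $n$, the limit is the classical finite dam [17] with capacity one, unit release rate and Poisson inputs of size $c$. Sojourn $J$ is long enough to empty it, so $(w-I\ell_0)^+/n$ has the stationary law of the dam in the limit.

Equating the rates of upward and downward crossings of a level shows that the stationary distribution function satisfies

$$F'(x)=\lambda\big(F(x)-F(x-c)\big)\quad(0<x<1),$$

with $F=0$ on the negative axis. Solving on successive intervals of length $c$ gives

$$F(x)=F(0)\sum_{k=0}^{\lfloor x/c\rfloor}\frac{(-\lambda(x-kc))^k}{k!}\,e^{\lambda(x-kc)}.$$

Finally, $F(1)=1$, and $p^\star\to1-F(0)$ by (6) and (13). This is (9). ∎
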